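# A Tight log log k Converse for Additive Q-Function Approximation in Decentralized Control with Private Costs

Claude

*Autonomous unpublished manuscript*

**Summary.** Cogill, Rotkowitz, Van Roy and Lall obtain decentralized policies for finite stochastic systems by approximating the optimal Q-function with a sum of local terms, and they bound the performance loss by the approximation error. We prove a converse. When terms that do not depend on the action are ignored, the error bounds the one-period loss whatever privately observed costs are given to the $k$ agents. We show that for every system and information structure there are private costs, possibly correlated, under which every decentralized rule has one-period loss at least this error divided by $(1+o(1))\log_2\log_2 k$. This factor is optimal, including its leading constant. If agents have two actions and the private costs are independent given the state, the optimal factor is $\Theta(k)$. The same factors hold for the discounted loss of static policies when actions do not affect transitions. In general, the discounted bounds also involve the ratio of the state frequencies to the state weights.

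## 1 Introduction

A team of agents that cannot pool its observations generally does worse than a central controller, and a designer would like to know by how much. Computing the best decentralized performance is NP-hard even for a single stage [2], so we look for bounds.

Cogill, Rotkowitz, Van Roy and Lall [1] gave a general bound of this kind. They approximate the optimal centralized Q-function by a sum with one term per agent. The greedy policy for such a sum is decentralized, and its loss is bounded in terms of the approximation error. We ask how far this guarantee can be improved.

The error can be large in a system whose optimal policy happens to be decentralized, so it is not a lower bound on the loss in that system. However, the error does not grow when each agent is given an extra cost on its own actions, observed only by that agent. It therefore certifies a whole family of systems at once. The question is whether a much smaller quantity could certify the same family.

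We show that, once action-independent terms are removed from the error, the possible improvement is at most a factor $(1+o(1))\log_2\log_2 k$ for $k$ agents. This holds for each system separately, with any number of states and actions, and the factor is attained. Loss here means the expected excess of the optimal Q-function over its minimum, under given state weights. Section 4 translates this into discounted cost. The factor is exactly 1 if a deterministic rule must be chosen before the distribution of the private costs is known. It is $\Theta(k)$ for agents with two actions whose private costs are independent given the state.

The bound in [1] adapts one of de Farias and Van Roy [3]. Beuchat, Georghiou and Lygeros [4] extend it to continuous spaces, to iterated greedy policies, and to arbitrary underestimates of the Q-function. These results, like the earlier sup-norm bounds of [5], bound the loss of a greedy policy from above. We know of no earlier result that bounds the loss of all decentralized policies from below by the additive approximation error of an arbitrary given system.

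Additive Q-functions are also common in multi-agent learning [6], where a state-dependent correction like ours appears in [7]. Chen and Peng [8] characterize when the Q-function of a fixed policy decomposes for all local rewards. They also quantify over local costs, but they study policy evaluation and not the loss from decentralization. Coordinating privately informed agents by prices is a classical subject in team theory [9], as is the benefit of independence in large teams [10]. Two of our arguments draw on work on approximately modular set functions [11, 12], as noted where they occur.

## 2 Dynamic Programming Background

A system has a finite state space $\mathcal X$, a finite action space $\mathcal U=U_1\times\cdots\times U_k$ with $k\ge2$, costs $g(x,u)$, transition probabilities $p(y|x,u)$, and a discount factor $0\le\alpha<1$. Agent $i$ chooses $u_i$ and observes $z_i=z_i(x)$. The maps $z_i$ form the *information structure*. They are arbitrary, so $z_i$ may list any subset of the state variables, as in [1].

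The optimal centralized cost-to-go and Q-function satisfy

$$Q^*(x,u)=g(x,u)+\alpha\sum_y p(y|x,u)J^*(y),\qquad J^*(x)=\min_u Q^*(x,u).$$

A policy $\pi$ started from a distribution $\nu$ has loss $\|J^\pi-J^*\|_{1,\nu}=\sum_x\nu(x)(J^\pi(x)-J^*(x))$. Its *state frequencies* are

$$\omega(x)=(1-\alpha)\sum_{t\ge0}\alpha^t\Pr(x_t=x).$$

Suppose $\widehat Q=\sum_iQ_i(z_i,u_i)$ satisfies the Bellman inequality, which implies $\widehat Q\le Q^*$. Theorem 1 of [1] states that its greedy policy $\mu$ satisfies

$$\|J^\mu-J^*\|_{1,\nu}\le\frac1{1-\alpha}\sum_x\omega(x)\,(Q^*-\widehat Q)(x,\mu(x)).$$

The algorithm of [1] chooses such a $\widehat Q$ to minimize $\sum_xw(x)\sum_u(Q^*-\widehat Q)(x,u)$ for given state weights $w$.

We use a sharper measure of error. Write $\operatorname{osc}f=\max f-\min f$. For a probability distribution $w$ on $\mathcal X$, define

$$\varepsilon_w=\min_{Q_1,\dots,Q_k}\ \sum_xw(x)\operatorname{osc}_u\Big(Q^*(x,u)-\sum_iQ_i(z_i,u_i)\Big).$$

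This is the value of the following linear program in the variables $Q_i$, $b$ and $e$:

$$\begin{aligned}&\text{minimize: }&&\textstyle\sum_xw(x)e(x)\\&\text{subject to: }&&\textstyle 0\le Q^*(x,u)-b(x)-\sum_iQ_i(z_i,u_i)\le e(x)\quad\text{for all }x,u.\end{aligned}$$

It is never larger than the error minimized in [1]. The term $b(x)$ does not affect the greedy policy, and no converse could hold without it. For example, if $\alpha=0$ and $g$ depends only on $x$, then $Q^*$ can be far from additive although there is nothing to coordinate.

Throughout, $M$ is a fixed number larger than $\max_x\operatorname{osc}_uQ^*(x,u)$.

## 3 Decentralized Policies with Private Costs

A *private cost* for agent $i$ is a function $h_i:U_i\to\mathbb R$. Write $h=(h_1,\dots,h_k)$ and $h(u)=\sum_ih_i(u_i)$. An *extension* of the system is specified by finitely supported distributions $\kappa(\cdot|x)$ for $h$. In each period, $h$ is drawn afresh from $\kappa(\cdot|x)$, and agent $i$ observes $(z_i,h_i)$. The transitions of $x$ are unchanged. The cost is $g(x,u)+h(u)-c(x)$, where

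$$c(x)=\mathbb E_{h\sim\kappa(\cdot|x)}\min_v\,[Q^*(x,v)+h(v)]-J^*(x).$$

The offset $c$ keeps the centralized cost-to-go unchanged. It has no effect on losses when $\alpha=0$ or when actions do not affect transitions.

Define the *regret* of an action as

$$\rho(x,h,u)=Q^*(x,u)+h(u)-\min_v\,[Q^*(x,v)+h(v)].$$

The expected cost in period $t$ is $\mathbb E[\rho(x_t,h_t,u_t)+J^*(x_t)-\alpha J^*(x_{t+1})]$. Summing over $t$ gives the usual performance difference identity [13], valid for every policy:

$$J^\pi(x)-J^*(x)=\mathbb E\Big[\sum_{t\ge0}\alpha^t\rho(x_t,h_t,u_t)\,\Big|\,x_0=x\Big].\tag{1}$$

Thus $J^*$ is still the optimal centralized cost, and the optimal Q-function of the extension is $Q^*(x,u)+h(u)-c(x)$. Replacing $Q_i$ by $Q_i+h_i$ shows that an extension never increases the approximation error.

A *decentralized rule* $\mu$ consists of maps $u_i=\mu_i(z_i,h_i)$. The least *one-period loss* of such a rule is

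$$L_w(\kappa)=\min_\mu\sum_xw(x)\,\mathbb E_{h\sim\kappa(\cdot|x)}\,\rho(x,h,\mu(x,h)).$$

The rule may depend on $\kappa$. Randomization, even if shared, does not lower this minimum. When $\alpha=0$, $L_w(\kappa)$ is exactly the gap between the optimal decentralized and centralized costs for the initial distribution $w$.

**Theorem 1.** *For any $Q_1,\dots,Q_k$, a rule with $\mu_i\in\operatorname{argmin}_a[Q_i(z_i,a)+h_i(a)]$ satisfies*

$$\rho(x,h,\mu(x,h))\le\operatorname{osc}_u\Big(Q^*(x,u)-\sum_iQ_i(z_i,u_i)\Big)$$

*for all $x$ and $h$. Hence $L_w(\kappa)\le\varepsilon_w$ for every extension. If $w$ is positive and the $Q_i$ attain $\varepsilon_w$, then*

$$\|J^\mu-J^*\|_{1,\nu}\le\Big(\max_x\frac{\omega(x)}{w(x)}\Big)\frac{\varepsilon_w}{1-\alpha}.$$

*Proof.* Let $\widehat Q=\sum_iQ_i$ and $u=\mu(x,h)$. For every $v$ we have $h(u)-h(v)\le\widehat Q(x,v)-\widehat Q(x,u)$. Adding $Q^*(x,u)-Q^*(x,v)$ gives the first claim. The others follow by averaging and by (1). ■

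This is the argument of [1, 4, 5] in our notation. Our first converse shows that no deterministic rule improves on these greedy rules in the worst case.

**Theorem 2.** *Let $\mu$ be a deterministic decentralized rule defined for all real private costs, and let $R(x)=\sup_h\rho(x,h,\mu(x,h))$. There are $Q_1,\dots,Q_k$ such that*

$$\operatorname{osc}_u\Big(Q^*(x,u)-\sum_iQ_i(z_i,u_i)\Big)\le R(x)\quad\text{for all }x.$$

*Proof.* We use the Knaster–Kuratowski–Mazurkiewicz lemma [14]: if $C_a$, $a\in A$, are closed subsets of the probability simplex on a finite set $A$, and every point $\xi$ lies in some $C_a$ with $\xi_a>0$, then the $C_a$ have a common point.

Fix $i$ and an observation $z_i$ that occurs at some $x$ with $R(x)<\infty$. For other observations, $Q_i$ is arbitrary. If $a=\mu_i(z_i,h_i)$, then changing only agent $i$'s action shows that $h_i(a)-\min h_i\le R(x)+M$.

Take $H>|U_i|(R(x)+M)$ and $h_i=-H\xi$, with $\xi$ in the simplex on $U_i$. Since $\max\xi\ge1/|U_i|$, the chosen action $a$ has $\xi_a>0$. Apply the lemma to the closures of the regions where each action is chosen. We obtain a private cost $\tau_i(z_i,\cdot)$ such that every action is chosen arbitrarily close to it.

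Now let $R(x)<\infty$. Every joint action $u$ is chosen at private costs arbitrarily close to $\tau=(\tau_i(z_i,\cdot))_i$. By continuity, $\rho(x,\tau,u)\le R(x)$ for every $u$. Take $Q_i=-\tau_i$. ■

## 4 Bounding the Loss from Below

Theorem 2 selects the private costs after seeing the rule. A lower bound on $L_w(\kappa)$ requires one distribution that is difficult for all rules. By the minimax theorem, this means analyzing randomized rules, which can make the bad joint actions near $\tau$ very unlikely.

Define

$$\lambda=\lceil\log_2\log_2k\rceil+10,\qquad\Lambda_k=\lambda+\lceil\log_2\lambda\rceil+5,$$

so that $\Lambda_k=(1+o(1))\log_2\log_2k$.

**Theorem 3.** *For every system, information structure and distribution $w$, there is an extension $\kappa$, with private costs in $[-M,M]$, such that*

$$L_w(\kappa)\ge\varepsilon_w/\Lambda_k.$$

The main step concerns agents with two actions. Normalize each agent's private cost so that at zero it takes both actions with equal probability. The lemma says that the joint cost is then nearly constant, even at joint actions that the rule almost never takes there.

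**Lemma 1.** *Let $n\le k$ and $f:\{0,1\}^n\to\mathbb R$. Let $\beta_i:[-M,M]\to[0,1]$ be onto, with $\beta_i(\tau_i)=1/2$. Suppose that for each $s\in[-M,M]^n$ there is a random $V\in\{0,1\}^n$ with $\mathbb EV_i=\beta_i(s_i)$ for all $i$ and*

$$\mathbb E[f(V)+s\cdot V]\le\min_v\,[f(v)+s\cdot v]+r.$$

*Let $F(v)=f(v)+\tau\cdot v-\min_{v'}[f(v')+\tau\cdot v']$. Then:*

*(a) For each integer $j\ge1$ there is a random $Y\in\{0,1\}^n$ with $\mathbb EY_i=2^{-j}$ for all $i$ and $\mathbb EF(Y)\le jr$.*

*(b) $0\le F(v)\le\lambda r$ for all $v$.*

*Proof.* For $q\in[0,1]$, choose $\sigma_i(q)$ with $\beta_i(\tau_i+\sigma_i(q))=q$, taking $\sigma_i(1/2)=0$. For each $q\in[0,1]^n$, the hypothesis gives a random $V^q$ with mean $q$ such that

$$\mathbb EF(V^q)\le F(v)+\sum_i\sigma_i(q_i)(v_i-q_i)+r\quad\text{for all }v.\tag{2}$$

Let $Z=V^{(1/2,\dots,1/2)}$. Taking $v$ to minimize $F$ gives $\mathbb EF(Z)\le r$.

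Suppose all coordinates of a random $Y$ have mean $\eta$, and let $0<\delta<1$. Given $Y$, draw $Y'$ as $V^{\delta Y}$. All coordinates of $Y'$ have mean $\delta\eta$. Applying (2) with $v=Y$ and averaging gives

$$\mathbb EF(Y')\le\mathbb EF(Y)+r+(1-\delta)\,\eta\sum_i\sigma_i(\delta).\tag{3}$$

Starting from $Z$ and using $\delta=1/2$ repeatedly proves (a).

For (b), note that (2) keeps its form when we complement coordinate $i$ and replace $\sigma_i(q)$ by $-\sigma_i(1-q)$. It is therefore enough to bound $F(0)$.

We first bound the sum in (3). Given $v$, apply (2) with $q_i=1$ where $v_i=1$ and $q_i=\delta$ where $v_i=0$. Since $F\ge0$,

$$\delta\sum_{i:\,v_i=0}\sigma_i(\delta)\le F(v)+r.$$

Averaging over $v=Z$ gives $\sum_i\sigma_i(\delta)\le4r/\delta$. Thus (3) implies

$$\mathbb EF(Y')\le\mathbb EF(Y)+r+4r\eta/\delta.\tag{4}$$

So the mean $\eta$ can be almost squared at a cost of little more than $r$.

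Put $\eta_j=2^{-(2^j+j+2)}$ and $\delta_j=2^{-(2^j+1)}$ for $j\ge0$. Then $\eta_0=1/8$, $\eta_{j+1}=\delta_j\eta_j$, and $\sum_{j\ge0}4\eta_j/\delta_j=4$. By (a), we can start at mean $\eta_0$ with $\mathbb EF\le3r$. After $m=\lceil\log_2\log_2k\rceil$ applications of (4), we have a random $Y$ with

$$\mathbb EF(Y)\le(m+7)r,\qquad\Pr(Y\ne0)\le k\eta_m\le2^{-m-2}.$$

Using $F\ge0$ again,

$$F(0)\le\frac{(m+7)r}{1-2^{-m-2}}\le(m+10)r.\qquad■$$

Part (a) resembles the way Feige, Feldman and Talgam-Cohen [12] intersect nearly extremal sets to halve the frequency of each item. Halving alone would give a factor of order $\log k$. The improvement comes from (4).

*Proof of Theorem 3.* Assume $\varepsilon_w>0$.

First we pass to a randomized rule with small regret at all private costs. Call a rule *careful* if no agent takes an action $a$ with $h_i(a)\ge\min h_i+M$. Replacing such an action by a minimizer of $h_i$ lowers the regret, so careful rules suffice in the definition of $L_w$.

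Let $N$ be a large integer, and let $\Gamma$ be the finite set of all $h$ whose entries are multiples of $M/N$ in $[-M,M]$. The one-period loss is bilinear in $\kappa$ and in a mixture of rules. By the minimax theorem, there are a $\kappa$ supported on $\Gamma$ and a random careful rule $\mu$ on $\Gamma$ with

$$L_w(\kappa)=\sum_xw(x)\max_{h\in\Gamma}\mathbb E\,\rho(x,h,\mu(x,h)).$$

Extend this rule to all $h$ with entries in $[-M,M]$ by rounding each entry to a neighboring grid point, independently and without bias. Rounding changes the regret by at most $2kM/N$. Hence there are numbers $r(x)$ that bound the expected regret at $x$ for all such $h$, with

$$\sum_xw(x)r(x)=L_w(\kappa)+2kM/N.\tag{5}$$

The distribution of agent $i$'s action depends only on $(z_i,h_i)$ and is continuous in $h_i$.

Next we compare pairs of joint actions. For distinct $a,b\in U_i$, give agent $i$ private cost $s$ at $a$, $0$ at $b$, and $M$ elsewhere. By carefulness it chooses $a$ or $b$. The probability of $a$ is $1$ at $s=-M$ and $0$ at $s=M$, so it takes every value in between. Let $\tau_i(z_i,a,b)$ be a value of $s$ where it is $1/2$, and put $\tau_i(z_i,a,a)=0$.

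Fix $x$, write $r=r(x)$, and define

$$W(u,v)=Q^*(x,u)-Q^*(x,v)+\sum_i\tau_i(z_i,u_i,v_i).$$

The joint actions that take each coordinate from $v$ or from $u$ form a cube, in which we identify $v$ with $\mathbf 0$ and $u$ with $\mathbf 1$. An agent with $u_i=v_i$ is held at that action by private cost $0$ there and $M$ elsewhere. Lemma 1 applies to $Q^*(x,\cdot)$ on this cube. The resulting function $F_{uv}$ satisfies $F_{uv}(\mathbf 1)-F_{uv}(\mathbf 0)=W(u,v)$, so

$$-\lambda r\le-F_{uv}(\mathbf 0)\le W(u,v)\le\lambda r.\tag{6}$$

Fixing $v$ already gives an additive approximation with error $2\lambda r$. To remove the factor 2, we average over a well-chosen random $v$.

Fix $o\in\mathcal U$, independent of $x$. Let $h^\circ_i=\tau_i(z_i,\cdot,o_i)$ and $K(u)=\rho(x,h^\circ,u)$. Since $K$ differs from $W(\cdot,o)$ by a constant, (6) gives $0\le K\le2\lambda r$. Let $Z$ be the joint action of the randomized rule at $(x,h^\circ)$. Then $\mathbb EK(Z)\le r$, and the distribution of $Z_i$ depends on $x$ only through $z_i$.

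On the cube of $u$ and $v$, the function $F_{uv}-K$ is affine. Take $Y$ from Lemma 1(a), with $j=\lceil\log_2\lambda\rceil$, and let $\delta=2^{-j}$. Then

$$(1-\delta)\big(F_{uv}(\mathbf 0)-K(v)\big)+\delta\big(F_{uv}(\mathbf 1)-K(u)\big)=\mathbb E[F_{uv}(Y)-K(Y)]\le jr.$$

Rearranging, and using $\delta\lambda\le1$,

$$F_{uv}(\mathbf 0)\le K(v)+jr+\delta F_{uv}(\mathbf 0)+\delta K(u)\le K(v)+(j+3)r.$$

Substitute this in (6) and average over $v=Z$. For every $u$,

$$-(j+4)r\le\mathbb E\,W(u,Z)\le\lambda r.$$

Define $Q_i(z_i,a)=-\mathbb E\,\tau_i(z_i,a,Z_i)$, which depends only on $z_i$ and $a$. The last display gives

$$\operatorname{osc}_u\Big(Q^*(x,u)-\sum_iQ_i(z_i,u_i)\Big)\le(\Lambda_k-1)\,r(x).$$

By (5), $\varepsilon_w\le(\Lambda_k-1)(L_w(\kappa)+2kM/N)$. The theorem follows by taking $N$ large. ■

We can now state the converse in terms of discounted cost. A *static* policy uses a fixed rule, or draws a rule independently in each period from a fixed distribution. A policy *with memory* may use shared randomness and all information from earlier periods. In each statement below, $\omega$ denotes the state frequencies of the policy in question.

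**Corollary 1.** *In the extension of Theorem 3:*

*(a) For every $\nu$, every static decentralized policy $\pi$ satisfies*

$$\|J^\pi-J^*\|_{1,\nu}\ge\Big(\min_{x:\,w(x)>0}\frac{\omega(x)}{w(x)}\Big)\frac{\varepsilon_w}{(1-\alpha)\Lambda_k}.$$

*(b) Every decentralized policy with memory satisfies $\|J^\pi-J^*\|_{1,w}\ge\varepsilon_w/\Lambda_k$.*

*If every agent observes $x$, there is also a single extension in which every decentralized policy with memory satisfies, for every $\nu$,*

$$\|J^\pi-J^*\|_{1,\nu}\ge\frac{\varepsilon_\omega}{(1-\alpha)\Lambda_k}.$$

*Proof.* Let $\bar\rho(x)\ge0$ be the expected regret of a static policy at $x$. By (1), its loss is $(1-\alpha)^{-1}\sum_x\omega(x)\bar\rho(x)$. Since $\sum_xw(x)\bar\rho(x)\ge L_w(\kappa)$, (a) follows. For (b), keep only the term $t=0$ in (1).

If every agent observes $x$, then $\varepsilon_\omega=\sum_x\omega(x)\varepsilon_x$, where $\varepsilon_x$ is the error for the point mass at $x$. Define $\kappa(\cdot|x)$ by applying Theorem 3 to that point mass. Conditional on the past, on the policy's randomness, and on $x_t=x$, the policy applies a decentralized rule to a fresh draw of $h$. Its expected regret is therefore at least $\varepsilon_x/\Lambda_k$. Now use (1). ■

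If $\alpha=0$ or actions do not affect transitions, $\omega$ is the same for all policies and we may take $w=\omega$. The supremum over extensions of the loss of the best static policy then lies between

$$\frac{\varepsilon_\omega}{(1-\alpha)\Lambda_k}\qquad\text{and}\qquad\frac{\varepsilon_\omega}{1-\alpha}.$$

For general transitions, Theorem 1 and Corollary 1(a) also differ by the variation of $\omega/w$.

## 5 Independent Private Costs

The private costs in Theorem 3 may be correlated across agents. Call an extension *independent* if $h_1,\dots,h_k$ are independent under each $\kappa(\cdot|x)$. For two actions, a converse still holds, with a larger factor.

**Theorem 4.** *There is an absolute constant $C$ such that, for every system with two actions per agent, every information structure and every $w$, some independent extension satisfies $L_w(\kappa)\ge\varepsilon_w/(Ck)$.*

For a function $f$ on a cube, write $e(f)=\min_a\operatorname{osc}_v(f(v)-a\cdot v)$, and let $|v|=\sum_iv_i$. We use the theorem of Kalton and Roberts [11], in the form stated in [12]. If a function on the subsets of a finite set satisfies

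$$|f(S\cup T)-f(S)-f(T)+f(\emptyset)|\le D$$

for all disjoint $S$ and $T$, then it is uniformly within $45D$ of an affine function. In particular, $e(f)\le90D$.

**Lemma 2.** *Let $f:\{0,1\}^k\to\mathbb R$ and $r>0$. Suppose that for every partition of the coordinates into $S$ and $T$, every random $y\in\{0,1\}^S$ with independent coordinates, and every $s\in\mathbb R^T$,*

$$\min_{v\in\{0,1\}^T}\mathbb E[f(y,v)+s\cdot v]\le\mathbb E\min_{v\in\{0,1\}^T}[f(y,v)+s\cdot v]+r.\tag{7}$$

*Then $e(f)\le C_0kr$, where $C_0=10^{10}$.*

*Proof.* Let $A\ge r$ be the least number such that, for every $j$, the restriction of $f$ to each $j$-dimensional face has $e\le Aj$.

Fix $S$, $T$ and the distribution of $y$. Let $\bar f(v)=\mathbb Ef(y,v)$, and define the pseudometric

$$d(v,v')=\mathbb E\big|f(y,v')-f(y,v)-\bar f(v')+\bar f(v)\big|.$$

We first show, by induction on the Hamming distance $j$ between $v$ and $v'$, that

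$$d(v,v')\le50\sqrt{rAj}.\tag{8}$$

The case $j=0$ is trivial. Otherwise, restrict to the face spanned by the two points, and complement coordinates so that they are $\mathbf 0$ and $\mathbf 1$. Condition (7) still holds, because frozen coordinates can be moved into $S$. Averaging the best affine approximations of $f(y,\cdot)$ gives a vector $\tau$ with $\operatorname{osc}_v(\bar f(v)+\tau\cdot v)\le Aj$ on this face.

Let $n=\lceil5\sqrt{Aj/r}\,\rceil\le6\sqrt{Aj/r}$, and let $\zeta_0<\dots<\zeta_n$ be equally spaced from $-16A$ to $16A$. Let $v^m$ minimize $\bar f(v)+\tau\cdot v+\zeta_m|v|$. Comparison with $\mathbf 1$ and $\mathbf 0$ gives $|v^0|\ge15j/16$ and $|v^n|\le j/16$.

For $m<n$, put $s=\tau+\zeta_m\mathbf 1$ and

$$G=f(y,v^{m+1})+s\cdot v^{m+1}-f(y,v^m)-s\cdot v^m.$$

By (7), the negative part of $G$ has mean at most $r$. The optimality of $v^m$ and $v^{m+1}$ gives

$$0\le\mathbb EG\le\frac{32A}{n}\big(|v^m|-|v^{m+1}|\big).$$

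Also $d(v^m,v^{m+1})=2\,\mathbb E(\mathbb EG-G)^+\le2\,\mathbb EG+2r$. Summing over $m$,

$$d(v^0,v^n)\le64Aj/n+2nr\le25\sqrt{rAj}.$$

By induction, $d(\mathbf 1,v^0)$ and $d(v^n,\mathbf 0)$ are each at most $12.5\sqrt{rAj}$. This proves (8).

Now take any face of dimension $j\ge1$, and disjoint subsets $S'$ and $T'$ of its free coordinates. Set its other free coordinates to zero. For $y\in\{0,1\}^{S'}$, let $\chi(y)=f(y,\mathbf 1_{T'})-f(y,\mathbf 0_{T'})$.

For $\theta\in[0,\pi/2]$, let $P_\theta$ make the coordinates of $y$ independent with mean $\sin^2\theta$. By (8), the mean absolute deviation of $\chi$ under every $P_\theta$ is at most $\Delta=50\sqrt{rAj}$. The Hellinger affinity of $P_\theta$ and $P_{\theta'}$ is $\cos^{|S'|}(\theta-\theta')$. Their total variation distance is therefore at most

$$\sqrt{1-\cos^{2j}(\theta-\theta')}\le\sqrt j\,|\theta-\theta'|.$$

When this is at most $1/2$, the measure $\min(P_\theta,P_{\theta'})$ has mass at least $1/2$. Integrating the triangle inequality against it shows that the two means of $\chi$ differ by at most $4\Delta$. We can cross $[0,\pi/2]$ in $\lceil\pi\sqrt j\,\rceil\le5\sqrt j$ such steps, so

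$$|\chi(\mathbf 1)-\chi(\mathbf 0)|\le1000\,j\sqrt{rA}.$$

The left side is the quantity in the Kalton–Roberts theorem. Thus $e\le90000\,j\sqrt{rA}$ on every $j$-dimensional face. By minimality, $A\le\max(r,\,90000\sqrt{rA})$, and so $A\le C_0r$. ■

*Proof of Theorem 4.* Identify each $U_i$ with $\{0,1\}$. Let $e(x)=e(Q^*(x,\cdot))$, attained by the coefficient vector $a(x)$, and let $\bar e=\sum_xw(x)e(x)$.

Suppose first that $\bar e\ge\varepsilon_w/5$. At each $x$ with $e(x)>0$, Lemma 2 gives $S$, $T$, $y$ and $s$ violating (7) for $r=e(x)/(2C_0k)$. Give agent $i\in T$ the private cost $s_iu_i$. Give agent $i\in S$ private cost $0$ at $y_i$ and $M$ at its other action. At the remaining states, take $h=0$.

This extension is independent. Under a careful rule the agents in $S$ play $y$, while the actions of those in $T$ are determined by $x$. Hence $L_w(\kappa)\ge\bar e/(2C_0k)\ge\varepsilon_w/(10C_0k)$.

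Suppose instead that $\bar e<\varepsilon_w/5$. With $x$ drawn from $w$, let $\bar a_i=\mathbb E[a_i(x)\mid z_i]$ and $D=\sum_i\mathbb E|a_i-\bar a_i|$. The choice $Q_i=\bar a_iu_i$ shows that $\varepsilon_w\le\bar e+D$. Give agent $i$ the deterministic private cost $-\bar a_iu_i$. The regret of $u$ is at least

$$(a-\bar a)\cdot u-\min_v\,(a-\bar a)\cdot v-e(x).$$

Under a decentralized rule, $u_i$ is a function of $z_i$, so the first term has mean zero. The minimum has mean $-D/2$. Hence $L_w(\kappa)\ge D/2-\bar e\ge\varepsilon_w/5$. ■

## 6 Examples

We now show that the factors in Theorems 3 and 4 are the right ones. Both examples have one state and $U_i=\{0,1\}$, and $\alpha$ is arbitrary. Here $Q^*$ differs from $g$ by a constant, and we omit the subscript $w$. The best static decentralized policy has discounted loss $L(\kappa)/(1-\alpha)$.

In the first example, each agent decides whether to help with a common task, and additional helpers bring rapidly diminishing returns.

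**Theorem 5.** *Let $k\ge4$ and $\ell=\log_2\log_2k$. For the cost*

$$g(u)=\log_2\log_2\frac{4\ell(k+1)}{|u|+1},$$

*we have $\varepsilon\ge\ell-1-\log_2\log_2(8\ell^2)$, while $L(\kappa)\le1+1/\ell$ for every extension. Consequently, the best possible factor in Theorem 3 is $(1+o(1))\log_2\log_2k$.*

*Proof.* Let $n=\lfloor k/\ell\rfloor$. Consider the distribution that gives $\mathbf 1$ probability $n/k$ and $\mathbf 0$ the remaining probability, and the uniform distribution on $\{u:|u|=n\}$. They have the same marginals, so $\varepsilon$ is at least the difference of their mean costs. Since $g\ge0$ and $g(\mathbf 0)\ge\ell$, the first mean is at least $\ell-1$. Since $(k+1)/(n+1)\le2\ell$, the second is at most $\log_2\log_2(8\ell^2)$.

For the bound on $L$, let $s_i=h_i(1)-h_i(0)$. Let the agents choose $V_i=1$ independently, with probabilities

$$q_i=\frac1{1+k\ell s_i^+}.$$

Compare $V$ with any joint action $v$. Put $j=|v|$ and $D=\sum_is_i^+v_i$. Agents with $s_i\le0$ always choose 1, and the others have $s_iq_i\le1/(k\ell)$. Therefore

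$$\mathbb E[s\cdot V]-s\cdot v\le1/\ell-D.\tag{9}$$

Let $B=4\ell$ and $y=(k+1)/(j+1)\ge1$. If $j\ge1$, the Cauchy–Schwarz inequality gives $\sum_iq_i\ge j^2/(j+k\ell D)$. Also,

$$\mathbb E\frac1{|V|+1}=\int_0^1\prod_i(1-q_i\xi)\,d\xi\le\frac1{\sum_iq_i}.$$

Since $(k+1)/j\le2y$, these imply

$$\mathbb E\frac{k+1}{|V|+1}\le2y+4\ell Dy^2\le By^2(1+D).$$

This bound also holds for $j=0$, when the left side is at most $y$. The function $\log_2\log_2$ is increasing and concave on $(1,\infty)$, so

$$\begin{aligned}\mathbb Eg(V)&\le\log_2\big(2\log_2(By)+\log_2(1+D)\big)\\&=g(v)+1+\log_2\Big(1+\frac{\log_2(1+D)}{2\log_2(By)}\Big)\\&\le g(v)+1+D.\end{aligned}$$

The last step uses $By\ge4$ and $4(\ln2)^2>1$.

Adding (9) shows that the expected regret is at most $1+1/\ell$ for every $h$. For any given $\kappa$, some setting of the agents' random seeds gives a deterministic rule that does at least as well on average. ■

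Theorem 2 shows that every deterministic rule has worst-case regret at least $(1-o(1))\ell$ in this example. Randomization reduces it to $1+o(1)$.

The second example shows that the correlation in Theorem 3 is needed. It uses the familiar averaging of independent fluctuations in a large team, as in [10].

**Theorem 6.** *For $g(u)=|u|^2$, we have $\varepsilon\ge k(k-1)/4$, while $L(\kappa)\le k/4$ for every independent extension. Consequently, the best possible factor in Theorem 4 is $\Theta(k)$.*

*Proof.* The uniform distributions on $\{\mathbf 0,\mathbf 1\}$ and on $\{0,1\}^k$ have the same marginals. Their mean costs are $k^2/2$ and $(k^2+k)/4$, which gives the first claim.

Let $u^*(h)$ be an optimal centralized action. Let agent $i$ choose $V_i=1$ with probability $\Pr(u_i^*=1\mid h_i)$, using its own randomness. Then $(h_i,V_i)$ and $(h_i,u_i^*)$ have the same distribution, so the expected private costs agree. The $V_i$ are independent, so

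$$\mathbb E|V|^2\le(\mathbb E|u^*|)^2+k/4\le\mathbb E|u^*|^2+k/4.\qquad■$$

## 7 Conclusions

We have shown that the additive approximation error, measured up to action-independent terms, determines the worst one-period loss from decentralization under private costs to within a factor $(1+o(1))\log_2\log_2k$. No bound on this loss that remains valid under all private costs can improve on the error by more, on any system, and there are systems where this improvement is achieved. With two actions and conditionally independent private costs, the corresponding factor is $\Theta(k)$.

We have not determined the factor for independent private costs with larger action sets. Nor have we removed the ratio $\omega/w$ from the discounted bounds when actions affect a partially observed state.
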